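\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cF}{{\cal F}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cA}{{\cal A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Exponentially Small Systematic Error in Free Energy Differences\\ from Independent Work Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exponential average of $n$ work values overestimates a free energy difference by an amount that decays like $1/n$, or more slowly when the Boltzmann factors have infinite variance.
We determine how much of this error is unavoidable.
We assume that the data are independent, that the root-mean-square dissipated work is at most $D\,k_BT$, and that the normalized Boltzmann factor has a moment of order $\alpha\in(1,2]$ at most $B^{\alpha-1}$, where $B\ge4$ and $D\ge2\log B$.
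Once $n$ exceeds a constant times $\sqrt B\log D$, the least worst-case bias of any estimator is $\exp[-\Theta(n/\sqrt B)]$.
To find the mean of $K$ unrelated free energy differences with a small error $\eps\,k_BT$, from equally many work values per system, the number of values needed is of order
$B/(K\eps^{\alpha/(\alpha-1)})+B\ell^2/(\ell+\log K)+\sqrt B\,\ell$, where $\ell=\log(D/\eps)$.
The constants in both results depend only on $\alpha$.
We also give a closed-form, parameter-free estimator whose bias is $O(e^{-cn/\log n})$ for each fixed distribution with the two moments finite.
When $\alpha=2$ its mean-square error is asymptotically no larger than that of the exponential average.
\end{abstract}
\maketitle

\textbf{Introduction.}
Binding affinities, chemical potentials and marginal likelihoods are all computed as the logarithm of an average.
Measure energies in units of $k_BT$, and let $w$ be the work done in switching a system that starts in equilibrium.
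The free energy difference is then \cite{Zwanzig,Jarzynski97}
\begin{equation}
f=-\log\mu,\qquad \mu=\av{z},\qquad z=e^{-w}.
\end{equation}
The usual estimate from $n$ independent switches is the exponential average
\begin{equation}
\label{usual}
\cF_n=-\log[(z_1+\cdots+z_n)/n],
\end{equation}
and its mean $f_n$ lies above $f$.

Wood \emph{et al.} estimated this bias for narrow work distributions \cite{Wood}.
Zuckerman and Woolf derived its general asymptotic behavior \cite{ZW,ZW2}.
They found that $f_n-f\sim\mathrm{Var}(z)/(2\mu^2n)$ when $z$ has finite variance, and that a smaller power of $1/n$ appears when $z$ has a long tail.
They described systematic error as inherent in nonlinear averages, and ended by asking for a parameter-free extrapolation that can cope with wide work distributions.

Later corrections extrapolate the curve $f_n$ \cite{YZ} or rely on a model of the work distribution \cite{Gore,Palassini}.
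A jackknife of order $r$ leaves a bias of order $n^{-r-1}$ if enough moments exist \cite{Nowozin,JiaoHan}.
Randomized schemes can remove the bias entirely, but they need a random and unbounded number of samples \cite{Blanchet,Chopin}.
It is also known that (\ref{usual}) is unreliable until $n$ reaches roughly the exponential of the work dissipated in the reverse process \cite{Jarzynski06,CD}; see \cite{BlockShetty} for the estimation of a single partition function under divergence bounds.

These results do not say how small the bias can be made with a given number of values.
The question matters whenever many estimates are averaged, for example over realizations of disorder, over the stages of a long calculation, or over the outer samples of a nested Monte Carlo computation.
In such averages the fluctuations cancel and the bias remains.

This Letter answers the question for independent data obeying the two moment bounds (\ref{class}) below.
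We obtain
(i) the least possible worst-case bias, up to a constant factor in the exponent, which is exponentially small in $n$ even when $\mathrm{Var}(z)$ is infinite;
(ii) the number of values per system needed to estimate the mean of $K$ free energy differences, up to a constant factor;
(iii) a closed-form, parameter-free estimator whose bias decays almost exponentially; and
(iv) a proof that no estimator improves on the mean-square error of a \emph{single} estimate $\cF_n$ for all distributions at once.

Several of the tools are borrowed.
Estimating a polynomial approximation without bias, and matching moments to obtain lower bounds, are standard in functional estimation \cite{LNS,Paninski}.
Our lower bound follows the Chebyshev method of Wu and Yang for the size of a support \cite{WuYang}, whose answer has the form of the middle term of (\ref{law}).
A related logarithmic gain is known for populations of binomial parameters \cite{Vinayak}.
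The unbiased Taylor expansion of the logarithm is used in \cite{Blanchet,Chopin}, and for $z\in\{0,1\}$ formula (\ref{Phi}) is essentially the one used for entropy by Grassberger and Sch\"urmann \cite{Grassberger}.

With these tools an exponentially small bias is easy to obtain if $\mu$ lies in a known compact interval.
Here $\mu$ is unrestricted and $z$ is unbounded.
The sample may also be so small that it usually contains none of the values that dominate $\mu$, so that no preliminary estimate can be trusted.
The main new step is to select the scale of $\mu$ with signed weights that are correct only on average.

\textbf{Formal Setting and Main Results.}
Let $1<\alpha\le2$, and write $\|X\|_\alpha=\av{|X|^\alpha}^{1/\alpha}$.
Denote by $\cP=\cP(\alpha,B,D)$ the set of all work distributions with finite $\mu$ and
\begin{equation}
\label{class}
\av{(z/\mu)^\alpha}\le B^{\alpha-1},\qquad \av{(w-f)^2}\le D^2 .
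\end{equation}
The class is invariant under shifts of $w$, so it gives no information about $f$.
The choice $\alpha=2$ is the finite-moments case of \cite{ZW}.
In their divergent case one may take any $\alpha$ below the tail index of $z$.
The number $B$ measures the width of the distribution: for Gaussian work of variance $\sigma^2$ its least value is $e^{\alpha\sigma^2/2}$.

Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line.
In the next two theorems an estimator is any function of the data, and it may depend on the stated parameters.

\medskip\noindent
\emph{Theorem 1.}
Let $B\ge4$, $D\ge2\log B$ and $n\ge C\sqrt B\log D$. Then
\begin{equation}
\label{inherent}
\frac{D}{22}\,e^{-5n/\sqrt B}\;\le\;\inf_{\hat f}\,\sup_{\cP}\,|\av{\hat f}-f|\;\le\;e^{-cn/\sqrt B},
\end{equation}
where the infimum is over all estimators that use $n$ independent work values.
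The lower bound holds for every $n\ge1$.
\medskip

Theorem 1 places no limit on fluctuations. The next result accounts for them.
Consider $K$ independent systems with arbitrary, unrelated distributions in $\cP$, and let $\bar f$ be the mean of their free energy differences.
Let $n^*$ be the least $n$ for which some estimator, given $n$ work values from each system, has $\av{|\hat f-\bar f|}\le\eps$ for every choice of the $K$ distributions.

\medskip\noindent
\emph{Theorem 2.}
There is $\eps_0>0$, depending only on $\alpha$, with the following property.
For all $B\ge4$, $D\ge2\log B$, $K\ge1$ and $0<\eps\le\eps_0$,
\begin{equation}
\label{law}
n^*\;\asymp\;\frac{B}{K\eps^{\alpha/(\alpha-1)}}+\frac{B\,\ell^2}{\ell+\log K}+\sqrt B\,\ell,
\qquad \ell=\log\frac D\eps .
\end{equation}
Here $\asymp$ means that the ratio of the two sides lies between $c$ and $C$.
\medskip

The first term is the cost of statistical error, and it would remain if all the systems were known to be identical \cite{DLLO}.
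The other two terms are the cost of systematic error.
For the exponential average the latter cost is at least $B\eps^{-1/(\alpha-1)}$, up to a logarithmic factor, however large $K$ is; see (\ref{range}).
Thus a power of $1/\eps$ is replaced by a logarithm.
Moreover, as $K$ grows the required sample size falls below $B$, first to order $B\ell^2/\log K$ and finally to order $\sqrt B\,\ell$.

The proofs use a few elementary inequalities.
The function $|t|^{\alpha-1}\mathrm{sgn}\,t$ is H\"older continuous of order $\alpha-1$ with constant $2$, so
\begin{equation}
\label{elem}
|s+t|^\alpha\le|s|^\alpha+\alpha|s|^{\alpha-1}(\mathrm{sgn}\,s)\,t+2|t|^\alpha .
\end{equation}
Iterating this gives the von Bahr--Esseen inequality for martingale differences $X_i$ \cite{BahrEsseen},
\begin{equation}
\label{vbe}
\Big\|\sum_i X_i\Big\|_\alpha^\alpha\le\kappa\sum_i\|X_i\|_\alpha^\alpha ,
\end{equation}
with $\kappa=2$. When $\alpha=2$ we take $\kappa=1$, by orthogonality.
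Note also that $\av{|z/\mu-1|^\alpha}\le B^{\alpha-1}+1\le2B^{\alpha-1}$.
If $Y$ is the mean of $g$ independent values of $z/\mu$, then
\begin{equation}
\label{block}
\av{|Y-1|^\alpha}\le4(B/g)^{\alpha-1},\qquad \av{\log^2Y}\le D^2+1 .
\end{equation}
The first bound follows from (\ref{vbe}).
For the second, use $\log^2Y\le Y$ when $Y\ge1$; when $Y<1$, Jensen's inequality bounds $-\log Y$ by the block mean of $w-f$.

\textbf{A Closed-Form Estimator.}
Let $H_n=1+1/2+\cdots+1/n$, and for $U>0$ define
\begin{equation}
\label{Phi}
\Phi(U)=\log U+H_n-\int_0^U\Big[1-\prod_{i=1}^n(1-uz_i)\Big]\frac{\dd u}{u}.
\end{equation}
The product has mean $(1-u\mu)^n$, and $H_n=\int_0^1[1-(1-v)^n]\,\dd v/v$. Hence
\begin{equation}
\label{exact}
\av{\Phi(U)}=f-\int_{U\mu}^1(1-v)^n\frac{\dd v}{v},
\qquad
\Phi'(U)=\frac1U\prod_{i=1}^n(1-Uz_i).
\end{equation}
The first identity shows that the bias is at most $e^{-k}$ when $U\mu=k/n$ and $1\le k\le n$.
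The second will show that $\Phi$ is nearly constant near this value of $U$, so that $U$ may be chosen from the same data.

Fix an odd integer $k$ with $3\le k\le n$.
Form $k$ disjoint blocks of $\lfloor n/k\rfloor$ values, compute (\ref{usual}) in each, and let $\tilde f$ be the median of the results.
The estimator is
\begin{equation}
\label{closed}
\hat f=\text{the point of }[\tilde f-e^{k/4},\,\tilde f+e^{k/4}]\text{ nearest to }\Phi(\hat U),
\qquad \hat U=(k/n)\,e^{\tilde f}.
\end{equation}
It does not involve $\alpha$, $B$ or $D$.

\medskip\noindent
\emph{Theorem 3.}
Suppose that (\ref{class}) holds and that $\eta\equiv(Bk/n)^{\alpha-1}\le10^{-3}$.
Then, with an absolute constant $C_0$, the estimator (\ref{closed}) satisfies
\begin{align}
|\av{\hat f}-f|&\le C_0(1+D)\,e^{-(\alpha-1)k/4},\label{cbias}\\
\|\hat f-f\|_\alpha&\le\Delta+C_0(1+D)\,e^{-k/4},\label{cfluct}
\end{align}
where
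$\Delta=(1+5\eta)\,\kappa^{1/\alpha}\,\|z/\mu-1\|_\alpha\,n^{1/\alpha-1}\le5(B/n)^{1-1/\alpha}$.
\medskipTaking $k$ to be an odd integer nearest to $n/\log n$ makes the procedure parameter-free.
For any fixed distribution with $\av{w^2}<\infty$ and $\av{z^\alpha}<\infty$ we then have $\eta\to0$, and the bias is $O(e^{-cn/\log n})$.
When $\alpha=2$, the mean-square error is at most $[\mathrm{Var}(z)/\mu^2+o(1)]/n$, which is the asymptotic variance of $\cF_n$.
The entire $1/n$ expansion of the bias found in \cite{ZW} is therefore removed at no leading-order cost.

\medskip\noindent
\emph{Proof.}
Shifting all work values shifts $\hat f$ by the same amount, so we may assume $\mu=1$ and $f=0$.
In this proof the constants implied by $O(\cdot)$ are absolute.

We first control the median.
Let $q(t)=\Pr(|\log Y|>t)$ for one block mean $Y$.
Since $\lfloor n/k\rfloor\ge n/2k$, (\ref{block}) gives $q(\log2)\le\Pr(|Y-1|>1/2)\le32\eta$, so $4q(\log2)\le e^{-2}$.
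If $|\tilde f|>t$, then at least $(k+1)/2$ blocks have $|\log Y|>t$. Thus
\[
\Pr(|\tilde f|>t)\le2^{k-1}q(t)^{(k+1)/2}\le e^{1-k}q(t),\qquad t\ge\log2 .
\]
Let $\cA$ be the event $|\tilde f|\le\log2$.
We obtain $\Pr(\cA^c)\le e^{-k}$ and, on integrating over $t$, $\av{\tilde f^2\one_{\cA^c}}\le e^{1-k}(D^2+1)$.
Because $|\hat f|\le|\tilde f|+e^{k/4}$, it follows that
\begin{equation}
\label{bad}
\|\hat f\,\one_{\cA^c}\|_2=O\big((1+D)e^{-k/4}\big).
\end{equation}

Next, for $0\le u\le2k/n$, inequality (\ref{elem}) gives
$\av{|1-uz|^\alpha}\le1-\alpha u+2u(uB)^{\alpha-1}\le1-\alpha u+4\eta u$. Hence
\begin{equation}
\label{contract}
\|1-uz\|_\alpha\le e^{-(1-4\eta)u}.
\end{equation}
Put $\Phi_0=\Phi(k/n)$.
On $\cA$ we have $k/2n\le\hat U\le2k/n$, so (\ref{exact}), (\ref{contract}) and Minkowski's inequality yield
\begin{equation}
\label{plateau}
\big\|[\Phi(\hat U)-\Phi_0]\one_{\cA}\big\|_\alpha
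\le\int_{k/2n}^{2k/n}e^{-(1-4\eta)nu}\frac{\dd u}{u}\le2e^{-k/4},
\qquad |\av{\Phi_0}|\le e^{-k}.
\end{equation}
The variable $\Phi_0$ is affine in each $z_i$, with slope $-A_i$, where $A_i=\int_0^{k/n}\prod_{l\ne i}(1-uz_l)\,\dd u$.
By (\ref{contract}), and because $1/n\le\eta/3$,
\[
\|A_i\|_\alpha\le\frac1{(1-4\eta)(n-1)}\le\frac{1+5\eta}{n}.
\]
The martingale differences of $\Phi_0$ are $-(z_i-1)\av{A_i\,|\,z_1,\dots,z_{i-1}}$.
So (\ref{vbe}) gives $\|\Phi_0-\av{\Phi_0}\|_\alpha\le\Delta$, and $\Delta^\alpha\le5\eta\le1$.

Finally, let $X=\Phi(\hat U)\one_{\cA}$. We have shown that $\|X\|_\alpha\le\Delta+3e^{-k/4}$.
On $\cA$ the interval in (\ref{closed}) contains $[-e^{k/4}/2,\,e^{k/4}/2]$.
Therefore $|\hat f\one_{\cA}|\le|X|$, which with (\ref{bad}) proves (\ref{cfluct}).
For the same reason,
\[
\av{|\hat f\one_{\cA}-X|}\le\av{|X|\,\one_{\{|X|>e^{k/4}/2\}}}=O(e^{-(\alpha-1)k/4}).
\]
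By (\ref{plateau}) and H\"older's inequality, $|\av X|\le3e^{-k/4}+\|\Phi_0\|_\alpha\,e^{-k(1-1/\alpha)}$.
These two bounds and (\ref{bad}) prove (\ref{cbias}).
\done

\textbf{Wide Distributions and the Square-Root Threshold.}
The median used above requires $n$ to exceed $B$.
For smaller samples we expand the logarithm at every dyadic scale and combine the expansions with signed weights.
The weights need not identify the correct scale in any particular sample.
It is enough that their expectations do.

\medskip\noindent
\emph{Lemma 1.}
Let $B\ge1$, and let $k\ge1$ be an integer with $e^k\ge D+\log B$.
There is an estimator that uses at most $Ck\sqrt B$ work values and satisfies, throughout $\cP(\alpha,B,D)$,
\begin{equation}
|\av{\hat f}-f|\le e^{-k},\qquad \|\hat f-f\|_2\le e^{Ck\sqrt B}.
\end{equation}

\noindent
\emph{Proof.}
Let $d$ be the least integer with $d^2\ge16\cdot2^{1/(\alpha-1)}B$.
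For $j\in\mathbb Z$ define
\[
u_j=2^j,\qquad x_j=u_j\mu,\qquad s_j=\av{\min(u_jz,d^2)},\qquad p_j=s_j/d^2 .
\]
Then $f=\log u_j-\log x_j$ for every $j$.
The sequence $s_j$ is nondecreasing, and $s_j\le x_j$.
By (\ref{class}),
\begin{equation}
\label{tail}
\av{uz\,(uz/d^2)^{\alpha-1}}\le u\mu/2\qquad\text{whenever }u\mu\le16 .
\end{equation}
At $u\mu=16$ this gives $\av{\min(uz,d^2)}\ge8$. Thus $s_j\ge8$ whenever $x_j>16$.

\emph{Step 1: an expansion at each scale.}
Put $m=256(k+10)$ and
\[
G(x)=\log16-\sum_{i=1}^m\frac{(1-x/16)^i}{i}\equiv\sum_{i=0}^mG_i\,x^i .
\]
Then $|G(x)-\log x|\le256e^{-m/256}\le e^{-k}/80$ on $[1/16,16]$, and $\sum_i|G_i|\le2^m$.
Define $M$ by $M^{1-\alpha}48^m=e^{-k}/80$, so that $1\le M\le e^{Ck}$.
From $m$ Boltzmann factors $z'_1,\dots,z'_m$ form
\[
X_{ij}=\Big(\prod_{l\le i}u_jz'_l\Big)\,
\one\Big\{\prod_{l\le i}\max(1,u_jz'_l/d^2)\le M\Big\},
\qquad
\hat\Lambda_j=\sum_{i=0}^mG_iX_{ij},
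\]
where $X_{0j}=1$, and let $\Lambda_j=\av{\hat\Lambda_j}$.
The cutoff acts on the whole product, so that $M$ enters the next bounds only to the first power.

The identity $y=\min(y,d^2)\max(1,y/d^2)$ shows that
\[
0\le X_{ij}\le Md^{2i},\qquad \av{X_{ij}}\le\min(x_j^i,\,Ms_j^i).
\]
If $x_j\le16$, Markov's inequality and (\ref{tail}) also give
\[
x_j^i-\av{X_{ij}}\le M^{1-\alpha}\av{u_jz\max(1,u_jz/d^2)^{\alpha-1}}^{\,i}\le M^{1-\alpha}24^i .
\]
Consequently $|\hat\Lambda_j|\le2^mMd^{2m}$ for all $j$, and
\begin{equation}
\label{local}
\begin{array}{ll}
|\Lambda_j|\le2^m & \text{if } x_j<1/16,\\[2pt]
|\Lambda_j-\log x_j|\le e^{-k}/40\qquad & \text{if } 1/16\le x_j\le16,\\[2pt]
|\Lambda_j|\le2^mMs_j^m & \text{if } x_j>16 .
\end{array}
\end{equation}

\emph{Step 2: weights that select the scale.}
Let $T_d$ be the Chebyshev polynomial of degree $d$, and set
\[
r(p)=(1-p)\,\frac{1-T_d(1-2p)}{2d^2p}.
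\]
This is a polynomial of degree $d$.
At $p=\sin^2\vartheta$ the fraction equals $\sin^2(d\vartheta)/(d\sin\vartheta)^2$, so $0\le r\le1$ on $[0,1]$, with $r(0)=1$ and $r(1)=0$.
Markov's polynomial inequality states that a polynomial of degree $d$ bounded by $1$ on $[0,1]$ has derivative at most $2d^2$ there \cite{DeVore}.
Applied to $2r-1$, it gives the first of the bounds
\[
1-r(p)\le d^2p,\qquad r(p)\le(1-p)/(d^2p),
\]
and the second is immediate.

For an integer $h\ge m$, to be fixed in Step 3, let $R(p)$ be the probability of at least $h$ successes in $2h-1$ independent trials with success probability $r(p)$.
Then $R(p)=\sum_iR_ip^i$ is a polynomial of degree at most $N=2hd$, with $R(0)=1$ and $R(1)=0$.
On $[0,1]$ a union bound gives $R\le(4r)^h$ and $1-R\le[4(1-r)]^h$.
The weights $\omega_j=R(p_j)-R(p_{j+1})$ therefore sum to one and satisfy
\begin{equation}
\label{weights}
|\omega_j|\le\min\big\{1,\ (8x_j)^h,\ (1-p_j)(4/s_j)^h\big\}.
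\end{equation}

Take $N$ further Boltzmann factors $z_1,\dots,z_N$, independent of those used in Step 1.
An unbiased estimate of $R(p_j)$ is
\[
\hat R_j=\sum_{i=0}^NR_i\prod_{l\le i}\min(1,u_jz_l/d^2).
\]
Our estimator is
\begin{equation}
\label{glued}
\hat f=\sum_{j\in\mathbb Z}(\hat R_j-\hat R_{j+1})(\log u_j-\hat\Lambda_j).
\end{equation}

To check convergence we use Bernstein's inequality: a polynomial of degree $N$ bounded by $1$ on $[-1,1]$ is bounded by $(|\zeta|+\sqrt{|\zeta|^2+1})^N$ at any complex $\zeta$ \cite{DeVore}.
Thus $|R(p)|\le7^N$ for complex $|p|\le1$, and Cauchy's estimate gives $A\equiv\sum_i|R_i|\le14^N$.
Let $V=\max_{l\le N}|w_l-f|$.
Using $R(0)=1$ and $R(1)=0$, we find
\begin{equation}
\label{ends}
|1-\hat R_j|\le A\min(1,x_je^V),\qquad |\hat R_j|\le A\,\one\{x_j<d^2e^V\}.
\end{equation}
So the differences $\hat R_j-\hat R_{j+1}$ sum to one.
The sum of the absolute values in (\ref{glued}) is at most a nonrandom multiple of $(1+V)^2$, which is integrable.
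We may therefore take expectations term by term.

\emph{Step 3: the bias.}
By independence,
\[
\av{\hat f}-f=\sum_j\omega_j(\log x_j-\Lambda_j).
\]
We apply (\ref{local}) and (\ref{weights}) in each of the three ranges.
At most nine indices have $1/16\le x_j\le16$, and together they contribute at most $e^{-k}/4$.
Those with $x_j<1/16$ contribute at most
\[
2^{1-h}\sum_{x_j<1/16}8x_j\,(2^m+|\log x_j|)\le C2^{m-h}.
\]
For $x_j>16$ we have $s_j\ge8$, so $(4/s_j)^hs_j^m\le8^m2^{-h}$.
Also $1-p_j\le\Pr(\log x_j<2\log d+w-f)$.
These indices therefore contribute at most
\[
2^{-h}\sum_{x_j>16}(1-p_j)(16^mM+\log x_j)
\le C\,2^{-h}16^mM\,\av{(1+\log d+|w-f|)^2}
\le2^{-h}e^{Ck}.
\]
The constants here do not depend on $h$.
Choosing $h$ to be a large enough multiple of $k$ makes the total at most $e^{-k}$.
The number of work values used is $N+m\le Ck\sqrt B$.

\emph{Step 4: the second moment.}
Choose $j_0$ with $1\le x_{j_0}<2$. By (\ref{ends}),
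\[
\Sigma\equiv\sum_{j\le j_0}|1-\hat R_j|+\sum_{j>j_0}|\hat R_j|\le CA(1+\log d+V).
\]
Summation by parts gives
\[
\sum_jj\,(\hat R_j-\hat R_{j+1})=j_0+\sum_{j>j_0}\hat R_j-\sum_{j\le j_0}(1-\hat R_j).
\]
Moreover $|j_0\log2-f|\le\log2$ and $\sum_j|\hat R_j-\hat R_{j+1}|\le1+2\Sigma$. Hence
\[
|\hat f-f|\le1+\Sigma+(1+2\Sigma)\,2^mMd^{2m}.
\]
Since $\|V\|_2\le D\sqrt N$, we conclude that $\|\hat f-f\|_2\le e^{Ckd}$.
\done

The upper bound of Theorem 1 follows from Lemma 1 with $k=\lfloor cn/\sqrt B\rfloor$.
The hypotheses $n\ge C\sqrt B\log D$ and $D\ge2\log B$ ensure that $e^k\ge D+\log B$.

\medskip\noindent
\emph{Proof of the upper bound in Theorem 2.}
We estimate each free energy separately and average the results.

The large fluctuations in Lemma 1 can be reduced by first replacing the Boltzmann factors with their means over blocks of size $g\le B$.
This leaves $f$ unchanged.
By (\ref{elem}) and (\ref{block}), the normalized block means obey $\av{Y^\alpha}\le9(B/g)^{\alpha-1}$.
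Their distribution therefore belongs to $\cP(\alpha,B',D+1)$, with $B'=9^{1/(\alpha-1)}B/g$.
Choose an integer $k\le C\ell$ such that $e^{-k}\le\eps/2$ and $e^k\ge D+1+\log(9^{1/(\alpha-1)}B)$.
Lemma 1 now gives an estimator with bias at most $\eps/2$ that uses at most $Ck\sqrt{Bg}$ of the original values.
Its root-mean-square error is at most $\exp(C_1k\sqrt{B/g})$, where $C_1$ depends only on $\alpha$.

Suppose that $\log K\ge C_2\ell$, with $C_2$ large enough depending on $\alpha$, and take
\[
g=\big\lceil B\,(4C_1k/\log K)^2\big\rceil\le B .
\]
Each estimate then has standard deviation at most $K^{1/4}$, so their average has standard deviation at most $K^{-1/4}\le\eps/2$.
The mean absolute error is at most $\eps$.
The number of values per system is at most $C(\sqrt B\,\ell+B\ell^2/\log K)$, as required.

Suppose instead that $\log K<C_2\ell$.
The middle term of (\ref{law}) is then at least $cB\ell$, so we may assume $n\ge CB\ell$.
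Use Theorem 3 with an odd $k\le C\ell$ for which the right side of (\ref{cbias}) is at most $\eps/10$.
By (\ref{vbe}) and (\ref{cfluct}), the $L^\alpha$ error of the average is at most
\[
\frac\eps{10}+4K^{1/\alpha-1}\Big(\Delta+\frac\eps{10}\Big)
\le\frac\eps2+20\Big(\frac B{nK}\Big)^{1-1/\alpha}.
\]
This is at most $\eps$ once $n$ also exceeds a constant times the first term of (\ref{law}).
\done

\textbf{Two-Level Systems and the Lower Bounds.}
Let $P_p$ be the distribution in which $z=e^D$ with probability $p$, and $z=1$ otherwise.
Its free energy difference is $-\theta(p)$, where
\begin{equation}
\label{theta}
\theta(p)=\log[1+(e^D-1)p]=\int_{t_0}^\infty\frac p{p+t}\,\frac{\dd t}t,
\qquad t_0=\frac1{e^D-1}.
\end{equation}
Always $|w-f|\le D$, and $z/\mu\le1/p$.
Hence $P_p\in\cP$ if $p=0$ or $p\ge1/B$.

\medskip\noindent
\emph{Lemma 2.}
Let $B\ge4$, $D\ge2\log B$, $4/B\le b\le1$, and let $d\ge1$ be an integer.
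There are probability measures $\nu_0,\nu_1$ on $\{0\}\cup[1/B,b]$ that have the same moments up to order $d$ and satisfy
\begin{equation}
\label{gap}
\int\theta\,\dd\nu_1-\int\theta\,\dd\nu_0\ge\frac D{11}\,e^{-5d/\sqrt{Bb}} .
\end{equation}

\noindent
\emph{Proof.}
Put $a=1/B$ and $\tau=\sqrt{a/b}\le1/2$.
Take the Chebyshev nodes $p_i=a+(b-a)\sin^2(\pi i/2d)$ for $0\le i\le d$.
Let $\lambda_i$ be the Lagrange weights for evaluation at zero, so that the signed measure $\sigma=\sum_i\lambda_i\delta_{p_i}-\delta_0$ annihilates all polynomials of degree at most $d$.
The sign of $\lambda_i$ is $(-1)^i$, which is also the value of $T_d[(a+b-2p)/(b-a)]$ at $p_i$. Therefore
\[
\sum_i|\lambda_i|=T_d\Big(\frac{b+a}{b-a}\Big)\le\Big(\frac{1+\tau}{1-\tau}\Big)^d\le e^{3d\tau}.
\]
The remainder formula for the interpolation of $1/(p+t)$ gives
\[
\int\frac p{p+t}\,\dd\sigma(p)=\prod_{i=0}^d\frac{p_i}{p_i+t}>0 .
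\]
Since $p_i\ge a+(b-a)i^2/d^2$, we have $\sum_ia/p_i\le1+(\pi d/2)\sqrt{a/(b-a)}\le1+2d\tau$.
The product is thus at least $e^{-1-2d\tau}$ for $t\le a$.
Also $\log(a/t_0)\ge D-\log(2B)\ge D/4$.
So (\ref{theta}) yields $\int\theta\,\dd\sigma\ge(D/4)e^{-1-2d\tau}$.

The positive and negative parts of $\sigma$ have equal mass, which is at most $e^{3d\tau}$.
Normalizing them gives $\nu_1$ and $\nu_0$, and (\ref{gap}) follows because $4e<11$.
\done

Under $P_p$ the mean of any estimator is a polynomial in $p$ of degree at most $n$.
With $d=n$ and $b=1$ it has the same integral against $\nu_0$ as against $\nu_1$.
Its bias must therefore reach half of the gap (\ref{gap}) at some $p$.
This completes the proof of Theorem 1.

\medskip\noindent
\emph{Proof of the lower bound in Theorem 2.}
Suppose that $n$ values per system suffice. We bound $n$ below by each term of (\ref{law}) in turn.
We use Le Cam's observation: if two laws of the data are within total variation distance $1/2$, and one statistic estimates the numbers $m_0$ and $m_1$ under them with mean absolute errors at most $\delta$, then $|m_0-m_1|\le4\delta$.
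This follows by integrating the triangle inequality against the minimum of the two laws.

By averaging over groups of $K$ systems, the error $\eps$ is also attainable with $K'=K\lceil e^{2\ell}\rceil$ systems.
Draw their parameters $p$ independently from $\nu_0$, or independently from $\nu_1$.
In either case $\bar f$ has standard deviation at most $D/\sqrt{K'}\le\eps$.
So the estimator determines $-\int\theta\,\dd\nu_i$ with mean absolute error at most $2\eps$.
If the two laws of the data are within distance $1/2$, the gap (\ref{gap}) is at most $8\eps$.
Taking $\eps_0$ small enough that $\ell\ge9$, we obtain in that case
\begin{equation}
\label{need}
\frac d{\sqrt{Bb}}\ge\frac{\ell-\log88}5\ge\frac\ell{10}.
\end{equation}
For $d=n$ and $b=1$ the two laws are identical. Hence $n\ge\sqrt B\,\ell/10$, which gives the third term.

For the middle term take $d=\lceil\log K'\rceil$ and $b=d/(15n)$, and note that $\ell\le d\le3(\ell+\log K)$.
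It suffices to show that $nd\ge B\ell^2/1500$.
If $b>1$, this follows from $nd>15n^2$ and the bound just proved.
If $b<4/B$, it follows from $n>Bd/60$.

In the remaining case Lemma 2 applies.
Write $P_p=P_0+p(P_1-P_0)$ and expand $P_p^{\otimes n}$ in powers of $p$.
The terms of degree at most $d$ agree in the two mixtures.
For one system the total variation distance is therefore at most
\[
\frac12\sum_{j>d}\binom nj(2b)^j\le\frac12\sum_{j>d}\Big(\frac{2enb}j\Big)^j\le\frac12\sum_{j>d}e^{-j}\le\frac1{2K'} .
\]
For $K'$ systems it is at most $1/2$, and (\ref{need}) becomes $nd\ge B\ell^2/1500$.

For the first term define $v$ and $p$ by
\begin{equation}
\label{rare}
32\eps\,v^{\alpha-1}=B^{\alpha-1}-1,\qquad p\,(v-1)=16\eps .
\end{equation}
Then $v\asymp B\eps^{-1/(\alpha-1)}$, and for small $\eps_0$ we have $v\ge2$ and $pv\le32\eps\le1$.
Let $z=v$ with probability $p$, and $z=1$ otherwise.
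This distribution lies in $\cP$, because
\[
\av{(z/\mu)^\alpha}\le1+pv^\alpha\le B^{\alpha-1},\qquad \|w-f\|_2\le\sqrt p\,\log v+1\le2\le D .
\]
Its free energy difference has magnitude $\log(1+16\eps)\ge11\eps$.
Compare $K$ copies of it with $K$ systems in which $z=1$ always.
If $nKp\le1/2$, the two laws of the data are within distance $1/2$, which would force $11\eps\le4\eps$.
Hence $nK>1/(2p)\ge cB\eps^{-\alpha/(\alpha-1)}$.
\done

The last example also explains why the familiar corrections leave a power law.
Suppose that an estimator always satisfies $|\hat f-w_1|\le L(\max_iw_i-\min_iw_i)$.
This holds for $\cF_n$ with $L=1$.
It holds for any linear combination of block averages whose weights sum to one, with $L$ the sum of the absolute weights.
In particular, it holds for a jackknife of order $r$ with $L=O(n^r)$.

Under the distribution (\ref{rare}), such an estimator has $\av{|\hat f|}\le np(L+1)\log v$, whereas $|f|\ge11\eps$.
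A worst-case bias of at most $\eps$ therefore requires
\begin{equation}
\label{range}
n(L+1)\ge\frac v{4\log v},\qquad v\asymp B\eps^{-1/(\alpha-1)} .
\end{equation}
If $L$ grows at most polynomially in $n$, the worst-case bias cannot decay faster than a power of $n$.
The estimator (\ref{closed}) escapes this bound because, over a wide range, it responds linearly to a single large Boltzmann factor.

\textbf{Fluctuations of a Single Estimate.}
Our gains concern the bias, and averages of many estimates.
One might also hope for an extrapolation that lowers the mean-square error of one estimate for every distribution.
This is impossible at every sample size.
The proof integrates along an exponential family, as Karlin did for linear estimators \cite{Karlin}; see \cite{MGV} for other nonparametric results of this kind.

\medskip\noindent
\emph{Theorem 4.}
Let $\hat f$ be a function of $n$ independent work values.
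If $\av{(\hat f-f)^2}\le\av{(\cF_n-f)^2}$ for every work distribution with finite support, then $\hat f=\cF_n$ identically.

\medskip\noindent
\emph{Proof.}
Write $\hat f=\cF_n-\gamma$ and $S=\sum_iz_i$. The hypothesis is
\begin{equation}
\label{dom}
\av{\gamma^2+2\gamma\log(S/n\mu)}\le0 .
\end{equation}
Point masses show that $\gamma=0$ on constant samples.

Given a finitely supported distribution, mix in an atom of probability $\delta$ at $z=y/\delta$.
Samples containing that atom contribute at least $-O(\delta\log^2\delta)$ to (\ref{dom}), because $\gamma^2+2\gamma t\ge-t^2$.
As $\delta\to0$ we obtain (\ref{dom}) for the original distribution, with $\mu$ replaced by $\mu+y$.
Letting $y\to\infty$ shows that $\av\gamma\ge0$ for every finitely supported distribution.

Now fix one such distribution and tilt it by $e^{tz}$, for $t\in\mathbb R$.
Denote the tilted averages by $\av{\cdot}_t$, and let $\mu_t=\av z_t$.
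The tilt multiplies the probability of a sample by $\rho(t)=e^{tS}\av{e^{tz}}^{-n}$.
For a nonconstant sample, $\rho$ decays exponentially as $t\to\pm\infty$.
Frullani's formula and a shift of $t$ give, respectively,
\[
\log\frac S{n\mu_t}=\int_0^\infty(e^{-un\mu_t}-e^{-uS})\frac{\dd u}u,
\qquad
\int e^{-uS}\rho(t)\,\dd t=\int\av{e^{uz}}_t^{-n}\rho(t)\,\dd t .
\]
Combining them,
\[
\int\rho(t)\log\frac S{n\mu_t}\,\dd t=\int\rho(t)\beta(t)\,\dd t,
\qquad
\beta(t)=\int_0^\infty\big(e^{-un\mu_t}-\av{e^{uz}}_t^{-n}\big)\frac{\dd u}u .
\]
The first exchange of integrals is justified because $\log(S/n\mu_t)$ is bounded and the Frullani integrand has one sign for each $t$.
The second is justified because the integrand of $\beta$ is nonnegative, by Jensen's inequality.

The function $\beta$ does not depend on the sample.
Integrating (\ref{dom}) over $t$ therefore gives
\[
\int\av{\gamma^2}_t\,\dd t+2\int\beta(t)\av\gamma_t\,\dd t\le0 .
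\]
Both terms are nonnegative, so $\gamma$ vanishes on every sample from the chosen support.
That support was arbitrary.
\done

\textbf{Conclusions.}
For independent work values obeying the two moment bounds, the power laws found by Zuckerman and Woolf are properties of the exponential average and can be removed.
The bias that no estimator can remove is exponentially small in $n/\sqrt B$.
Formula (\ref{closed}) supplies a parameter-free procedure in both their finite and their divergent case, provided $\av{w^2}<\infty$.
Equation (\ref{law}) gives the dependence on the width of the distribution once fluctuations are included.

The benefit arises when many estimates are averaged.
If $K\eps\le1$, statistical error alone requires $B\eps^{-1/(\alpha-1)}$ values per system, up to a constant.
The square-root regime of (\ref{law}) needs $\log K$ of order at least $\sqrt B\,\ell$, so it is mainly of theoretical interest.
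We have neither optimized the constants nor tested the estimators numerically.
The exact exponent in Theorem 1 remains to be found, as do the corresponding laws for correlated data and for unequal numbers of values per system.

\begin{thebibliography}{99}
\bibitem{Zwanzig} R. W. Zwanzig, J. Chem. Phys. \textbf{22}, 1420 (1954).
\bibitem{Jarzynski97} C. Jarzynski, Phys. Rev. Lett. \textbf{78}, 2690 (1997).
\bibitem{Wood} R. H. Wood, W. C. F. M\"uhlbauer, and P. T. Thompson, J. Phys. Chem. \textbf{95}, 6670 (1991).
\bibitem{ZW} D. M. Zuckerman and T. B. Woolf, ``Theory of systematic computational error in free energy differences,'' arXiv:physics/0201046; Phys. Rev. Lett. \textbf{89}, 180602 (2002).
\bibitem{ZW2} D. M. Zuckerman and T. B. Woolf, J. Stat. Phys. \textbf{114}, 1303 (2004); arXiv:physics/0208015.
\bibitem{YZ} F. M. Ytreberg and D. M. Zuckerman, J. Comput. Chem. \textbf{25}, 1749 (2004).
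\bibitem{Gore} J. Gore, F. Ritort, and C. Bustamante, Proc. Natl. Acad. Sci. USA \textbf{100}, 12564 (2003).
\bibitem{Palassini} M. Palassini and F. Ritort, Phys. Rev. Lett. \textbf{107}, 060601 (2011).
\bibitem{Nowozin} S. Nowozin, ``Debiasing evidence approximations,'' in \emph{International Conference on Learning Representations} (2018).
\bibitem{JiaoHan} J. Jiao and Y. Han, IEEE Trans. Inf. Theory \textbf{66}, 4392 (2020).
\bibitem{Blanchet} J. H. Blanchet, N. Chen, and P. W. Glynn, ``Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions,'' in \emph{Proceedings of the Winter Simulation Conference} (2015); see also J. H. Blanchet and P. W. Glynn, in the same volume.
\bibitem{Chopin} N. Chopin, F. R. Crucinio, and S. S. Singh, ``Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations,'' arXiv:2403.20313.
\bibitem{Jarzynski06} C. Jarzynski, Phys. Rev. E \textbf{73}, 046105 (2006).
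\bibitem{CD} S. Chatterjee and P. Diaconis, Ann. Appl. Probab. \textbf{28}, 1099 (2018).
\bibitem{BlockShetty} A. Block and A. Shetty, ``Partition function estimation under bounded $f$-divergence,'' arXiv:2602.23535.
\bibitem{LNS} O. Lepski, A. Nemirovski, and V. Spokoiny, Probab. Theory Relat. Fields \textbf{113}, 221 (1999).
\bibitem{Paninski} L. Paninski, Neural Comput. \textbf{15}, 1191 (2003).
\bibitem{WuYang} Y. Wu and P. Yang, Ann. Statist. \textbf{47}, 857 (2019).
\bibitem{Vinayak} R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade, ``Maximum likelihood estimation for learning populations of parameters,'' in \emph{International Conference on Machine Learning} (2019).
\bibitem{Grassberger} P. Grassberger, arXiv:physics/0307138; T. Sch\"urmann, J. Phys. A \textbf{37}, L295 (2004).
\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, Ann. Statist. \textbf{44}, 2695 (2016). This paper also reviews the median-of-means construction used in (\ref{closed}).
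\bibitem{BahrEsseen} B. von Bahr and C.-G. Esseen, Ann. Math. Statist. \textbf{36}, 299 (1965).
\bibitem{DeVore} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation} (Springer, Berlin, 1993), Chap.~4.
\bibitem{Karlin} S. Karlin, Ann. Math. Statist. \textbf{29}, 406 (1958).
\bibitem{MGV} G. Meeden, M. Ghosh, and S. Vardeman, Ann. Statist. \textbf{13}, 811 (1985).
\end{thebibliography}

\end{document}
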